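\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\heq}{h_{\mathrm{eq}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Past}{\mathcal{P}}

\begin{document}

\title{The approach towards equilibrium in space-time reversible cellular automata -- convexity and growth rate\\ of the excess entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lindgren and Olbrich showed that in the one-dimensional Q2R automaton, started from independent spins, the excess entropy grows at the rate $2(\heq-h)$, where $h$ and $\heq$ are the initial and the equilibrium entropy densities. We extend the analysis to all one-dimensional checkerboard rules that are bijective in each of their three arguments (Latin rules), linear or not, and to all stationary initial states with finite excess entropy. We prove that the excess entropy is a convex function of time. Its limiting slope $2\zeta$ is positive exactly when the limit states have a higher entropy density than the initial state, and $\zeta\le\min\{h,\heq-h\}$. The relation $\zeta=\heq-h$ holds for all these initial states in a class of rules that contains Q2R and its analogues over all finite groups. For affine Latin rules over a finite abelian group, and absolutely regular initial states, we determine $\zeta$ by a variational formula. Over prime fields we obtain $\zeta=\min\{h,\heq-h\}$. Thus, already with three spin values, the Q2R relation can fail below a sharp entropy threshold.
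\end{abstract}

\section{Introduction}

A reversible cellular automaton conserves the entropy density $h$ of an infinite system. An observer who only has access to finite blocks may nevertheless see the entropy increase. The order that is no longer visible must then be stored in correlations over long distances. How fast do these correlations build up, and what does their growth say about the entropy that the observer finally sees?

Lindgren and Olbrich \cite{LO} answered this for the Q2R Ising dynamics \cite{Vichniac} in one dimension, with a Bernoulli initial state. They proved that finite block estimates of the entropy density tend to the equilibrium value $\heq$, and that the excess entropy at time $t>0$ is
\begin{equation}
\eta(t)=(2t-1)\zeta+\log 2\;,\qquad \zeta=\heq-h\;. \label{LO}
\end{equation}
Their derivation uses an explicit solution of the rule and the independence of the initial spins.

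In this paper we remove both requirements. We consider all \emph{Latin rules}, i.e., checkerboard rules that are bijective in the updated spin and in each of its two neighbours. The initial state is any stationary process with finite excess entropy, and $\heq$ is the largest entropy density allowed by the local conservation laws. There are four main results.

(i) For every Latin rule, $\eta(t)$ is convex, so that its increments increase to a limit $2\zeta$. Every limit state of the dynamics has entropy density at least $h+\zeta$, and if $\zeta=0$ it has entropy density $h$. An apparent entropy increase is therefore equivalent to linear growth of the excess entropy (Propositions \ref{P:convex} and \ref{P:second}). Both occur for every Bernoulli state whose single-site distribution is not uniform on its support (Proposition \ref{P:bernoulli}).

(ii) The rate in Eq.~(\ref{LO}) is the largest possible. For every reversible checkerboard rule, Latin or not, the asymptotic growth rate is at most $2\min\{h,\heq-h\}$ (Proposition \ref{P:limit}).

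(iii) For the Latin rules that we call subexponential, $\zeta=\heq-h$ and all limit states have entropy density $\heq$ (Proposition \ref{P:subexp}). This class contains Q2R and its analogues over all finite groups.

(iv) For affine Latin rules over any finite abelian group, and absolutely regular initial states, $\zeta$ is given by a variational formula (Proposition \ref{P:affine}). Over prime fields, and hence for all Latin rules with two or three spin values, the result is
\begin{equation}
\zeta=\min\{h,\;\heq-h\}\;, \label{minlaw}
\end{equation}
and both branches occur (Proposition \ref{P:threshold}).

In \cite{KT} the approach to equilibrium in cellular automata with conservation laws is posed as a general problem. For linear rules without solitons, convergence to the uniform distribution is known for large classes of initial states, in density \cite{HST} and, for reversible rules, at all times \cite{FK}. These results concern blocks of fixed length and do not give the growth rate of $\eta$. Linear growth of mutual information has been observed numerically in reversible automata \cite{Pizzi}, and an averaged version has been computed for random permutation circuits \cite{BKKM}.

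Latin rules are the permutation version of dual-unitary circuits in round-a-face form \cite{Prosen}. For dual-unitary circuits, entanglement growth is known exactly for special ``solvable'' initial states \cite{Piroli}. In \cite{FB} general pair-product states are treated, for sufficiently entangling gates with independent noise in space and time. Here the rule is fixed, and no compatibility between the rule and the initial state is assumed.

The proof of (iv) adapts Hochman's method for self-similar measures, in which the absence of entropy growth under convolution forces invariance along a subspace \cite{Hochman,HochmanRd}. Related dimension formulas are known for ergodic measures \cite{JR}, over function fields of characteristic zero \cite{RV}, and on the real line without separation assumptions \cite{OpenAI,KK}. We need a version for finite characteristic and dependent digits, which we prove directly.

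The paper is organised as follows. Section \ref{S:model} defines the rules and the initial states. In section \ref{S:evolution} we derive the time evolution of the excess entropy. Section \ref{S:equilibrium} relates it to the approach towards equilibrium, and section \ref{S:discussion} discusses the results and what remains open.

\section{Latin rules -- reversibility in time and in space}
\label{S:model}

Spins take values in a set $\A$ with $q\ge2$ elements, and the even and odd sites of $\Z$ are updated alternately. The history of the system consists of spins $s(x,t)$, with $x+t$ even, that obey
\begin{equation}
s(x,t+1)=f\big(s(x-1,t),\,s(x,t-1),\,s(x+1,t)\big)\;. \label{rule}
\end{equation}
At time $t$, site $x$ is \emph{quiescent} and carries $s(x,t)$ if $x+t$ is even. Otherwise it is \emph{updating} and carries $s(x,t-1)$. The configuration at time $0$ is denoted by $(\xi_x)_{x\in\Z}$.

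The rule $f(l,s,r)$ is \emph{reversible} if it is a bijection in $s$ for all fixed $l,r$. The history is then defined for all $t\in\Z$. The rule is \emph{Latin} if it is a bijection in each argument when the other two are fixed, i.e., if its table is a Latin cube. Q2R is the Latin rule $l+s+r \pmod 2$. Other examples are the \emph{group rule} $l\,s^{-1}r$ on any finite group, and $l+\phi(s)+r\pmod q$ for any permutation $\phi$. An \emph{affine} Latin rule on a finite abelian group has the form
\begin{equation}
f(l,s,r)=a\,l+b\,s+c\,r+e\;, \label{affine}
\end{equation}
with automorphisms $a,b,c$, which need not commute, and a constant $e$.

A \emph{state} is a probability measure on $\A^\Z$ that is stationary under translation by two sites. We write $h(\nu)$ for the entropy per site of a state $\nu$, using natural logarithms. The initial state is $\mu$, and $h=h(\mu)$. The state $\mu_t$ is the distribution of the configuration at time $t$, translated so that the even sites are quiescent. A \emph{limit state} is a weak accumulation point of $\mu_t$ as $t\to\infty$.

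A function of finitely many spins is \emph{conserved} if its mean is independent of time for every initial state. We call $\nu$ \emph{compatible} with $\mu$ if all conserved functions have the same means in both states, and we put
\begin{equation}
\heq=\sup\{h(\nu):\nu\text{ compatible with }\mu\}\;.
\end{equation}
All $\mu_t$ are compatible with $\mu$, and so are their averages and the weak limits of these. For Q2R with a Bernoulli initial state, this $\heq$ agrees with the one in \cite{LO}, see Proposition \ref{P:Q2R}.

Throughout the paper we assume that \emph{$\mu$ has finite excess entropy}, i.e., that the mutual information between the two halves of the initial configuration is finite. Where it is stated, we also assume that $\mu$ is \emph{absolutely regular}. This means that the total variation distance $\beta(g)$ between the joint distribution of two half-lines separated by a gap of length $g$ and the product of their distributions tends to $0$ as $g\to\infty$. Both properties hold for Bernoulli processes, for mixing finite-state Markov chains of any order, and for hidden Markov models built on such chains.

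\section{Analysis of the time evolution starting from a stationary distribution}
\label{S:evolution}

\subsection{Information theory for blocks and rays}

We write $S[P]$ for the entropy of a distribution, and $H$ and $I$ for the entropy and mutual information of random variables. Besides blocks of spins we use the \emph{rays}
\begin{equation}
R_n(x,t)=\big(s(x+j,t+j)\big)_{0\le j\le n}\;,\qquad L_n(x,t)=\big(s(x-j,t+j)\big)_{0\le j\le n}\;,
\end{equation}
with the abbreviations $R_n=R_n(0,0)$ and $L_n=L_n(0,0)$. These two are functions of $\xi_{[0,2n]}$ and $\xi_{[-2n,0]}$, respectively. A \emph{path} is a finite sequence of points of the history with steps $(1,\pm1)$. Blocks and rays both lie on paths.

\begin{lemma}\label{L:geometry}
(a) For a reversible rule, the spins on two paths with the same end points determine each other.

(b) For a Latin rule, if $L_k(x,t)$ is known, then $R_n(x,t)$ and $R_n(x-k,t+k)$ determine each other. The same holds with left and right exchanged.
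\end{lemma}

\begin{proof}
One path can be changed into the other by successively turning valleys into peaks and peaks into valleys. By Eq.~(\ref{rule}), each such move is a bijection on the spins. This gives (a). The neighbouring rays $w=R_n(x,t)$ and $w'=R_n(x-1,t+1)$ satisfy
\begin{equation}
w'_j=f(w'_{j-1},w_{j-1},w_j)\;,\qquad 1\le j\le n\;. \label{transfer}
\end{equation}
Given $w_0$ and $w_0'$, this can be solved recursively for $w'$ in terms of $w$. Since $f$ is bijective in its last argument, it can also be solved for $w$ in terms of $w'$. Repeating this $k$ times gives (b).
\end{proof}

Let $B_n(t)$ be the entropy at time $t$ of a block of $2n+1$ sites with quiescent ends, and let $B_n(\nu)$ be the same quantity in a state $\nu$. By Lemma \ref{L:geometry}(a), a block of the same length with updating ends has entropy $B_n(t-1)$. In particular, $h$ is conserved. By strong subadditivity, the increments of $B_n(t)$ in $n$ decrease to $2h$. Hence
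\begin{equation}
0\le B_n(t)-2nh\;\nearrow\; E(t)\qquad\text{as }n\to\infty\;, \label{Edef}
\end{equation}
which defines $E(t)$. Our standing assumption is that $E(0)<\infty$, and we have
\[
E(0)=\lim_{n\to\infty}\big(2B_n(0)-B_{2n}(0)\big)=I(\xi_{\le0};\xi_{\ge0})\;.
\]

In \cite{LO}, the block entropy $H_m(t)$ refers to $m$ sites at a position of random parity, with the updating marks included. Thus $H_{2n+1}(t)=\log2+\frac12(B_n(t)+B_n(t-1))$. The entropy density estimate is $h_m(t)=H_m(t)-H_{m-1}(t)$, and the excess entropy is
\begin{equation}
\eta(t)=\lim_{m\to\infty}\big(H_m(t)-mh\big)=\tfrac12\big(E(t)+E(t-1)\big)-h+\log2\;. \label{etaE}
\end{equation}
It is therefore enough to study $E(t)$. We do this through the ray entropies
\begin{equation}
F_R(n)=H(R_n\mid\xi_{\le0})\;,\qquad F_L(n)=H(L_n\mid\xi_{\ge0})\;.
\end{equation}

\subsection{Time evolution of the excess entropy}

The first step is a light-cone reduction of a kind that is familiar from quantum circuits, see, e.g., \cite{FB}.

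\begin{proposition}\label{P:identity}
For a reversible rule and $t\ge0$,
\begin{equation}
E(t)=E(0)+F_R(t)+F_L(t)-2th\;. \label{identity}
\end{equation}
\end{proposition}

\begin{proof}
By Lemma \ref{L:geometry}(a), the block on $[-t,2k+t]$ at time $t$ is equivalent to the triple $L_t$, $\xi_{[0,2k]}$, $R_t(2k,0)$. Hence
\begin{equation}
B_{k+t}(t)=B_k(0)+H\big(L_t,R_t(2k,0)\mid\xi_{[0,2k]}\big)\;. \label{split}
\end{equation}
The last term is $H(L_t\mid\xi_{[0,2k]})+H(R_t(2k,0)\mid\xi_{[0,2k]},L_t)$. The first of these decreases to $F_L(t)$ as $k\to\infty$. The second lies between $F_R(t)$ and $H(R_t\mid\xi_{[-2k,0]})$, which decreases to $F_R(t)$. So
\begin{equation}
H\big(L_t,R_t(2k,0)\mid\xi_{[0,2k]}\big)\ge F_R(t)+F_L(t)\;, \label{tworays}
\end{equation}
with equality in the limit $k\to\infty$. Subtracting $2(k+t)h$ from Eq.~(\ref{split}) and taking this limit proves the Proposition.
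\end{proof}

\begin{proposition}\label{P:limit}
For a reversible rule,
\begin{equation}
\limsup_{t\to\infty}\frac{\eta(t)}{2t}\le\min\{h,\;\heq-h\}\;.
\end{equation}
\end{proposition}

\begin{proof}
We have $F_R(t)\le H(\xi_{[1,2t]}\mid\xi_{\le0})=2th$, and likewise for $F_L$. With Eq.~(\ref{identity}) this gives the bound $h$.

For the other bound, choose times $t_i\to\infty$ along which $E(t)/t$ tends to its upper limit and $t^{-1}\sum_{0\le\tau<t}\mu_\tau$ tends to a state $\nu$. Then $\nu$ is invariant under the dynamics and compatible with $\mu$. There are $n$ ways to cut a long ray into pieces of $n$ steps. Averaging the subadditivity of entropy over them gives
\[
H(R_t)\le n\log q+\frac1n\sum_{0\le\tau<t}H\big(R_n(\tau,\tau)\big)\;.
\]
Here $R_n(\tau,\tau)$ is distributed as $R_n$ in the state $\mu_\tau$. The same applies to left rays. By concavity of entropy,
\begin{equation}
\lim_{i\to\infty}\frac{F_R(t_i)+F_L(t_i)}{t_i}\le\frac{H_\nu(R_n)+H_\nu(L_n)}{n}\;. \label{cesaro}
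\end{equation}
Now start the system in the state $\nu$. By Lemma \ref{L:geometry}(a), the rays $R_n(0,0)$ and $L_n(2n,0)$ have joint entropy $B_n(\nu)$. They are functions of the blocks at time $n$ on $[-n,n]$ and $[n,3n]$, respectively, so their mutual information is at most $2B_n(\nu)-B_{2n}(\nu)=o(n)$. The right side of Eq.~(\ref{cesaro}) therefore tends to $2h(\nu)\le2\heq$ as $n\to\infty$. Eqs.~(\ref{etaE},~\ref{identity}) complete the proof.
\end{proof}

For a Latin rule the ray entropies satisfy an exact recursion. Its limit has the form of the projection entropy of Feng and Hu \cite{FH}.

\begin{proposition}\label{P:convex}
For a Latin rule and $n\ge1$,
\begin{equation}
F_R(n)-F_R(n-1)=2h-H(\xi_1,\xi_2\mid\xi_{\le0},R_n)\;, \label{increment}
\end{equation}
and symmetrically for $F_L$. These increments are nondecreasing in $n$, with limits $\alpha_R$ and $\alpha_L$. The functions $E(t)$ and $\eta(t)$ are convex on $\Z$, and as $t\to\infty$ their increments tend to $2\zeta$, where
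\begin{equation}
\zeta=\tfrac12(\alpha_R+\alpha_L)-h\;,\qquad 0\le\zeta\le\min\{h,\;\heq-h\}\;. \label{zeta}
\end{equation}
\end{proposition}

\begin{proof}
Expanding $H(\xi_1,\xi_2,R_n\mid\xi_{\le0})$ in two ways gives
\[
F_R(n)+H(\xi_1,\xi_2\mid\xi_{\le0},R_n)=2h+H(R_n\mid\xi_{\le2})\;.
\]
The ray $R_n$ consists of $\xi_0$ followed by $R_{n-1}(1,1)$. The spins $\xi_{\le2}$ determine $L_1(2,0)$. Given these spins, $R_n$ is thus equivalent to $R_{n-1}(2,0)$, by Lemma \ref{L:geometry}(b). By stationarity, $H(R_n\mid\xi_{\le2})=F_R(n-1)$, which proves Eq.~(\ref{increment}).

The conditional entropy in Eq.~(\ref{increment}) cannot increase when the ray is extended. So $F_R$ and $F_L$ are convex, and by Eq.~(\ref{identity}) so is $E$ for $t\ge0$. Any time can be taken as the initial one, so $E$ is convex on $\Z$. Eq.~(\ref{etaE}) carries this over to $\eta$. Finally, $\zeta\ge0$ because $E\ge0$, and the upper bound is Proposition \ref{P:limit}.
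\end{proof}

\noindent
We note for later use that $E(t)-2\zeta t$ is nonincreasing.

\subsection{The growth rate for affine rules}

\subsubsection{Entropy of a random series}

For an affine rule, an infinite ray will turn out to be a random power series. We first determine the entropy rate of such a series, in a setting that is closed under taking quotients.

Let $G$ be a compact metrisable abelian group with an injective continuous endomorphism $T$, such that the subgroups $T^nG$ are open and have intersection $\{0\}$. We write $[x]_n$ for the image of $x$ in the finite group $G_n=G/T^nG$. A closed subgroup $V$ is \emph{admissible} if $Tv\in V$ holds exactly when $v\in V$. In that case $G/V$ is a group of the same kind. We put
\[
r(V)=\log\big|(V+TG)/TG\big|\;.
\]
Since $V\cap T^jG=T^jV$ for all $j$, the image of $V$ in $G_n$ has $\exp(n\,r(V))$ elements.

Let $(u_j)_{j\in\Z}$ be a stationary process with values in a finite subgroup $U$ of $G$, and define
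\begin{equation}
\rho_k=\sum_{j\ge0}T^ju_{k+j}\;,\qquad Y_t=\sum_{0\le j<t}T^ju_j\;,\qquad \gamma(V)=\lim_{t\to\infty}\frac{H(Y_t\bmod V)}{t}\;. \label{series}
\end{equation}
The limit exists by subadditivity.

\begin{lemma}\label{L:series}
If $(u_j)$ is absolutely regular, then $\alpha(G)=\lim_n H([\rho_0]_n)/n$ exists, and
\begin{equation}
\alpha(G)=\min_{V\ \mathrm{admissible}}\big(r(V)+\gamma(V)\big)\;.
\end{equation}
\end{lemma}

\begin{proof}
Since $[\rho_0]_n=[Y_n]_n$, we have $H([\rho_0]_n)\le n\,r(V)+H(Y_n\bmod V)$ for every admissible $V$. It remains to show that the limit exists and that some $V$ gives equality.

Let $\Past_k$ be the $\sigma$-field generated by the $u_j$ with $j<k$. Conditioning on $\Past_0$ lowers the entropy of any function of $u_0,\dots,u_{n-1}$ by at most $I(u_0,\dots,u_{n-1};\Past_0)=o(n)$.

Fix a window length $m\ge1$. Choose a representative in each coset of $T^nG$. If $\bar x$ represents the coset of $x$, put $\pi_n(x)=[T^{-n}(x-\bar x)]_m\in G_m$. The pair $([x]_n,\pi_n(x))$ is equivalent to $[x]_{n+m}$. Up to terms determined by $[x]_n$ and $[y]_n$, we have $\pi_n(x+y)=\pi_n(x)+\pi_n(y)$ and $\pi_{n+k}(T^kx)=\pi_n(x)$.

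Let $P_n$ be the conditional distribution of $\pi_n(\rho_0)$ given $\Past_0$ and $[\rho_0]_n$. It is a random distribution on $G_m$. For $v\in G$, let $D^m_n(v)$ be the expected total variation distance between $P_n$ and its translate by $[v]_m$.

\medskip\noindent\emph{Step 1: monotonicity.}
We have $\rho_0=u_0+T\rho_1$. Given $\Past_1$, the variables $[\rho_0]_{n+1}$ and $[\rho_1]_n$ are therefore equivalent. The conditional distribution of $\pi_{n+1}(\rho_0)$ given $\Past_1$ and $[\rho_0]_{n+1}$ is thus a translate of a copy of $P_n$, and $P_{n+1}$ is a conditional average of it. By Jensen's inequality, $\Ex S[P_n]$ is nondecreasing in $n$ and $D^m_n(v)$ is nonincreasing in $n$.

Since $\Ex S[P_n]=H([\rho_0]_{n+m}\mid\Past_0)-H([\rho_0]_n\mid\Past_0)$, the case $m=1$ shows that $\alpha=\alpha(G)$ exists. For every $m$,
\begin{equation}
\Ex S[P_n]\nearrow m\alpha\qquad\text{as }n\to\infty\;. \label{Pn}
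\end{equation}

Let $V_m=\{v\in G:\lim_nD^m_n(v)=0\}$. This is a subgroup containing $T^mG$, so it is closed. Projection does not increase total variation, so $V_{m+1}\subset V_m$. Translation by $Tv$ preserves each coset of $TG$, and decomposing the distance over these cosets gives $D_n^{m+1}(Tv)=D_{n+1}^m(v)$. It follows that $V=\bigcap_mV_m$ is admissible.

\medskip\noindent\emph{Step 2: $\alpha(G)\ge r(V)+\alpha(G/V)$.}
For fixed $m$, the expected distance between $P_n$ and its average over the image of $V$ in $G_m$ tends to $0$. This average has entropy $m\,r(V)+S[P_n\bmod V]$. Moreover, $\Past_n$ determines both $[\rho_0]_n$ and $\pi_n(\rho_0)-[\rho_n]_m$. Hence
\[
\Ex S[P_n\bmod V]\ge H\big([\rho_n]_m\bmod V\mid\Past_n\big)=m\,\alpha(G/V)+o(m)\;,
\]
where the right side does not depend on $n$. The claim follows from Eq.~(\ref{Pn}) by letting first $n$ and then $m$ tend to infinity.

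\medskip\noindent\emph{Step 3: if $\alpha<\gamma(\{0\})$, then $r(V)>0$.}
Put $2\delta=\gamma(\{0\})-\alpha$ and $Y=Y_t$. The variable $Y$ takes finitely many values, so it is determined by $[Y]_N$ for large $N$. Also $[Y]_t=[\rho_0]_t$. For all large $t$, therefore,
\begin{equation}
\sum_{N\ge t}H\big([Y]_{N+1}\mid[Y]_N,\Past_0\big)=H(Y\mid\Past_0)-H([\rho_0]_t\mid\Past_0)\ge\delta t\;. \label{scales}
\end{equation}
Now $Y$ lies in the subgroup $\Gamma=U+TU+\dots+T^{t-1}U$, which has at most $|U|^t$ elements. The term with index $N$ vanishes unless $\Gamma\cap T^{N+1}G\ne\Gamma\cap T^NG$. This happens for at most $\kappa t$ indices, where $\kappa=\log_2|U|$. Call $N\ge t$ \emph{active} if its term is at least $\delta/(2\kappa)$. The other terms sum to at most $\delta t/2$, and no term exceeds $\log|G_1|$. So there are at least $\delta t/(2\log|G_1|)$ active indices.

Fix $m$ and a gap length $g$. Write $\rho_0=Y+W+X$, where $W=Y_{t+g}-Y_t$ and $X=T^{t+g}\rho_{t+g}$. Let $\mathcal C_N$ be generated by $\Past_0$, $[X]_N$ and $[Y]_N$. Eq.~(\ref{Pn}) and further conditioning give
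\begin{equation}
m\alpha\ge H\big(\pi_N(X)+\pi_N(Y)\mid\mathcal C_N,W\big)\ge H\big(\pi_N(X)+\pi_N(Y)\mid\mathcal C_N\big)-J_N\;, \label{gap}
\end{equation}
where $J_N=H(W\mid\mathcal C_N)-H(W\mid\mathcal C_{N+m})\ge0$. The sum of all $J_N$ is at most $mH(W)\le mg\log|U|$, independently of $t$. For large enough $t$ we can thus choose an active $N$ with
\[
J_N\le1/g\qquad\text{and}\qquad n:=N-t-g\ge g\;.
\]

Next we replace $X$ by the same function of an independent copy of the whole process. This changes the joint distribution of $X$ and $(u_j)_{j<t}$ by some $\epsilon\le\beta(g)$ in total variation. The last conditional entropy in Eq.~(\ref{gap}) then changes by at most $\epsilon\log|G_m|+S[\{\epsilon,1-\epsilon\}]$. Indeed, the two joint distributions are mixtures with a common component of weight $1-\epsilon$, and the conditional entropy of such a mixture exceeds the average over its components by an amount between $0$ and $S[\{\epsilon,1-\epsilon\}]$.

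After the replacement we also condition on the terms of the copy with index less than $t+g$, which can only lower the entropy. Let $Q_N$ be the conditional distribution of $\pi_N(Y)$ given $\Past_0$ and $[Y]_N$. We obtain
\begin{equation}
\Ex S[P_n*Q_N]\le m\alpha+o(1)\qquad\text{as }g\to\infty\;, \label{conv}
\end{equation}
where $P_n$ and $Q_N$ are independent and $*$ is convolution on $G_m$.

The distributions on $G_m$ form a compact set. Along a subsequence of $g$, the pair $(P_n,Q_N)$ therefore converges in distribution to an independent pair $(P,Q)$. By Eqs.~(\ref{Pn},~\ref{conv}), $\Ex S[P*Q]\le\Ex S[P]$. By strict concavity, $S[P*Q]\ge S[P]$, with equality only if $P$ is invariant under all differences of points in the support of $Q$. This invariance must then hold almost surely.

Since $N$ was active, the image of $Q$ in $G_1$ has expected entropy at least $\delta/(2\kappa)$. So there is a fixed $v\in G\setminus TG$ such that $[v]_m$ is one of these differences with positive probability. As $P$ is independent of $Q$, it is almost surely invariant under $[v]_m$. Thus $D_n^m(v)\to0$ along a subsequence, and $v\in V_m$ by monotonicity. The compact sets $V_m\setminus TG$ are nonempty and decreasing in $m$. Hence $V\not\subset TG$, i.e., $r(V)>0$.

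\medskip\noindent\emph{Step 4: induction on $|G_1|$.}
If $\alpha=\gamma(\{0\})$, which includes the case $|G_1|=1$, the trivial subgroup gives equality. Otherwise $r(V)>0$, and the induction hypothesis applies to $G/V$ with the process $u_j\bmod V$. The preimage $V'$ of a minimising subgroup of $G/V$ is admissible in $G$, and $\alpha(G/V)=r(V')-r(V)+\gamma(V')$. Step 2 gives $\alpha(G)\ge r(V')+\gamma(V')$, which concludes the proof.
\end{proof}

\subsubsection{Ray entropies of affine rules}

Consider the rule (\ref{affine}). Let $G=\A[[z]]$ be the group of formal power series with coefficients in $\A$, and put
\begin{equation}
T=z(1-az)^{-1}(c+bz)\;,\qquad u_j=(1-az)^{-1}(\xi_{2j}+z\,b\,\xi_{2j+1})\;. \label{Tu}
\end{equation}
Since $c$ is invertible, $T$ is injective and $T^nG=z^nG$. The $u_j$ lie in a subgroup with $q^2$ elements.

\begin{proposition}\label{P:affine}
For an affine Latin rule over a finite abelian group and an absolutely regular initial state,
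\begin{equation}
\alpha_R=\min_{V\ \mathrm{admissible}}\big(r(V)+\gamma(V)\big)\;,
\end{equation}
with $T$ and $u_j$ given by Eq.~(\ref{Tu}). The same formula gives $\alpha_L$ if $a$ and $c$ are exchanged and $\xi_x$ is replaced by $\xi_{-x}$. Together with Eq.~(\ref{zeta}), this determines $\zeta$.
\end{proposition}

\begin{proof}
The constant $e$ adds a deterministic function of $t$ to the history and does not affect entropies, so we take $e=0$. Identify an infinite ray $w$ with the series $\sum_jw_jz^j$. Eq.~(\ref{transfer}) becomes
\begin{equation}
(1-az)w'=(c+bz)w+(w_0'-cw_0)\;. \label{gen}
\end{equation}
For $w=R_\infty(2,0)$ and $w'=R_\infty(1,1)$, the last term is $a\xi_0+b\xi_1$. Therefore
\[
R_\infty(0,0)=\xi_0+zw'=u_0+T\,R_\infty(2,0)\;.
\]
Iteration gives $R_\infty(0,0)=\rho_0$, so that $R_n=[\rho_0]_{n+1}$. Since $0\le H(R_n)-F_R(n)\le E(0)$, we have $\alpha_R=\alpha(G)$, and Lemma \ref{L:series} applies. The statement on $\alpha_L$ follows by reflection.
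\end{proof}

\begin{proposition}\label{P:cyclic}
Let $\A=\Z/q\Z$, and let $a$, $b$, $c$ and $b+ac$ be invertible modulo $q$. For a divisor $d$ of $q$, let $h^{(d)}$ be the entropy density of the process $\xi_x\bmod d$. If the initial state is absolutely regular, then
\begin{equation}
\zeta=\min_{d\mid q}\Big(\log\frac qd+2h^{(d)}\Big)-h\;. \label{cyclic}
\end{equation}
\end{proposition}

\begin{proof}
Here $T$ is multiplication by a series $cz+\cdots$, so $G=(\Z/q\Z)[[T]]$, and closed $T$-invariant subgroups are ideals. The admissible ones are the intersections with $G$ of ideals of the Laurent series ring $(\Z/q\Z)((T))$. If $q$ is a power of a prime $p$, every nonzero element of this ring is a power of $p$ times a unit. By the Chinese remainder theorem, the admissible subgroups for general $q$ are then $V=dG$ with $d\mid q$. They have $r(V)=\log(q/d)$.

We claim that $Y_t\bmod d$ determines $\xi_0,\dots,\xi_{2t-1}\bmod d$. By linearity it is enough to consider $Y_t=0\bmod d$. Multiplying by $(1-az)^t$ gives the polynomial identity
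\[
\sum_{j=0}^{t-1}z^j(c+bz)^j(1-az)^{t-1-j}(\xi_{2j}+zb\,\xi_{2j+1})=0\pmod d\;.
\]
Setting $z=0$ gives $\xi_0=0$. At $z=-c/b$, the factor $1-az=(b+ac)/b$ is invertible, and we get $\xi_1=0$. We can now cancel a factor $T$ and repeat. This proves the claim, and hence $\gamma(dG)=2h^{(d)}$.

The assumptions are symmetric in $a$ and $c$, so $\alpha_L=\alpha_R$, and Eq.~(\ref{cyclic}) follows.
\end{proof}

\section{The reversible approach towards equilibrium}
\label{S:equilibrium}

\subsection{The apparent entropy increase}

We now turn to blocks of fixed length at late times. For a Latin rule, correlations that have once been built up give a permanent lower bound on the entropy of such a block.

\begin{proposition}\label{P:second}
For a Latin rule and all $n,t\ge0$,
\begin{equation}
E(\min\{n,t\})-E(0)\le B_n(t)-2nh\le E(t)\;. \label{sandwich}
\end{equation}
Exactly one of the following holds.

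(a) $\zeta=0$, the excess entropy is nonincreasing, and every limit state has entropy density $h$.

(b) $\zeta>0$, $\eta(t)=2\zeta t+o(t)$, and every limit state $\nu$ satisfies $h+\zeta\le h(\nu)\le\heq$.

\noindent
In both cases, $\liminf_{t\to\infty}h_m(t)\ge h+\zeta$ for every $m$.
\end{proposition}

\begin{proof}
The upper bound in Eq.~(\ref{sandwich}) is Eq.~(\ref{Edef}). For $t\le n$, the lower bound follows from Eqs.~(\ref{identity}--\ref{tworays}) with $k=n-t$, since $B_k(0)\ge2kh$.

Let $t>n$ and $\tau=t-n$. By Lemma \ref{L:geometry}(a), the block on $[\tau-n,\tau+n]$ at time $t$ is equivalent to the pair $L_n(\tau,\tau)$, $R_n(\tau,\tau)$. We condition on $\xi_{[0,2\tau]}$, which determines $R_\tau(0,0)$ and $L_\tau(2\tau,0)$. By Lemma \ref{L:geometry}(b), the pair is then equivalent to $L_n(0,0)$, $R_n(2\tau,0)$. Eqs.~(\ref{identity},~\ref{tworays}) give
\[
B_n(t)\ge H\big(L_n,R_n(2\tau,0)\mid\xi_{[0,2\tau]}\big)\ge F_R(n)+F_L(n)=2nh+E(n)-E(0)\;.
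\]

This bound passes to every limit state $\nu$. Dividing by $2n$ and letting $n\to\infty$, we get $h(\nu)\ge h+\zeta$. If $\zeta=0$, then $E$ and $\eta$ are nonincreasing, so $B_n(\nu)\le2nh+E(0)$ and $h(\nu)=h$. The last statement holds because $h_m$ is continuous in the state and is at least the entropy density.
\end{proof}

\noindent
For independent initial spins, convexity lets us bound $\zeta$ by looking at a single time step.

\begin{proposition}\label{P:bernoulli}
Consider any Latin rule and a Bernoulli initial state with single-site distribution $p$. If $p$ is not uniform on its support, then $\zeta>0$. Moreover, with $\varepsilon=q\sum_s(p(s)-1/q)^2$,
\begin{equation}
\heq-h-\varepsilon^2\le\log q-h-\varepsilon^2\le\zeta\le\heq-h\;. \label{weak}
\end{equation}
\end{proposition}

\begin{proof}
Let $y=f(\xi_0,\xi_1,\xi_2)$. By Proposition \ref{P:convex}, $\alpha_R\ge F_R(1)=H(y\mid\xi_0)$ and $\alpha_L\ge F_L(1)=H(y\mid\xi_2)$. Both are at least $H(y\mid\xi_0,\xi_2)=h$.

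If $\zeta=0$, then $y$ is thus independent of $\xi_2$ given $\xi_0$. Fix $l$ in the support of $p$, and let $p'$ be the distribution of $y$ given $\xi_0=l$. Then $p'(f(l,s,r))=p(s)$ for all $s$ and all $r$ in the support. Take $s$ with $p(s)$ maximal and let $r$ run through the $k$ points of the support. The values $f(l,s,r)$ are distinct, so $k\max p\le1$. Hence $p$ is uniform on its support.

For the second statement, put $\tilde p=p-1/q$. For given $l$ and $y_0$, the solutions of $f(l,s,r)=y_0$ are $r=\phi(s)$ for a permutation $\phi$. The probability of $y=y_0$ given $\xi_0=l$ is therefore
\[
\sum_sp(s)\,p(\phi(s))=\frac1q+\sum_s\tilde p(s)\,\tilde p(\phi(s))\;.
\]
By the Cauchy--Schwarz inequality, this is within $\varepsilon/q$ of $1/q$. Any distribution $P$ on $\A$ satisfies $\log q-S[P]\le q\sum_s(P(s)-1/q)^2$. So $\alpha_R\ge\log q-\varepsilon^2$, and likewise for $\alpha_L$. This proves Eq.~(\ref{weak}).
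\end{proof}

\noindent
For fixed $q$ we have $\log q-h=\varepsilon/2+o(\varepsilon)$. The relation $\zeta=\heq-h$ thus holds to leading order in a weak bias, for every Latin rule.

\subsection{Rules that obey the Q2R relation}

Call two words $w,w'\in\A^{n+1}$ adjacent if they satisfy Eq.~(\ref{transfer}), and consider the classes of the equivalence relation that this generates. Classes of left rays are defined by reflection. Let $C(n)$ be the largest size of a class of either kind. We call a Latin rule \emph{subexponential} if $\log C(n)=o(n)$, and \emph{bounded} if $C=\sup_nC(n)<\infty$. The class of a ray is transported unchanged at unit speed, so it is a glider in the terminology of dual-unitary circuits, see, e.g., \cite{GP}.

\begin{proposition}\label{P:subexp}
For a subexponential Latin rule, $\zeta=\heq-h$, every limit state has entropy density $\heq$, and
\begin{equation}
\lim_{m\to\infty}\liminf_{t\to\infty}h_m(t)=\lim_{m\to\infty}\limsup_{t\to\infty}h_m(t)=\heq\;. \label{double}
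\end{equation}
For a bounded rule, $\eta(t)-2\zeta t$ has a finite limit as $t\to\infty$, and for all $n,t\ge0$,
\begin{equation}
\big|B_n(t)-2nh-2\zeta\min\{n,t\}\big|\le2E(0)+2\log C\;. \label{profile}
\end{equation}
\end{proposition}

\begin{proof}
The rays $R_n(2,0)$ and $R_n(1,1)$ are in the same class. The indicator that $R_n$ belongs to a given class is therefore conserved, and the same holds for $L_n$. If $\nu$ is compatible with $\mu$, the class of $R_n$ has the same distribution in both states. Hence
\[
H_\nu(R_n)\le H_\mu(R_n)+\log C(n)\le F_R(n)+E(0)+\log C(n)\;,
\]
and similarly for $L_n$. By Lemma \ref{L:geometry}(a), $B_n(\nu)\le H_\nu(R_n)+H_\nu(L_n)$. Eq.~(\ref{identity}) then gives
\begin{equation}
B_n(\nu)\le2nh+E(n)+E(0)+2\log C(n)\;. \label{compatible}
\end{equation}
Dividing by $2n$ and letting $n\to\infty$ shows that $\heq\le h+\zeta$. With Proposition \ref{P:second}, this proves the first two statements and the lower bound in Eq.~(\ref{double}). The upper bound follows from $h_m\le H_m/m$ and Eq.~(\ref{compatible}) with $\nu=\mu_t$.

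For a bounded rule, apply Eq.~(\ref{compatible}) to a limit state, for which $B_n(\nu)\ge2n(h+\zeta)$. Since $E(n)-2\zeta n$ is nonincreasing, we obtain
\[
-E(0)-2\log C\le E(n)-2\zeta n\le E(0)\;,
\]
and the middle expression converges. Inserting these bounds in Eq.~(\ref{sandwich}) gives Eq.~(\ref{profile}), except for the upper bound when $t>n$. That case is Eq.~(\ref{compatible}) with $\nu=\mu_t$.
\end{proof}

For the group rule, Eq.~(\ref{transfer}) says that $w'_jw_j^{-1}$ does not depend on $j$, and there is a mirror statement for left rays. So the rule is bounded, with $C=q$, whether or not the group is abelian. For Q2R we can also identify the initial states that reach the Ising equilibrium. By the Ising state with parameter $0<\theta<1$ we mean the symmetric Markov chain in which neighbouring spins differ with probability $\theta$.

\begin{proposition}\label{P:Q2R}
For Q2R, consider the two bond processes $(\xi_{2j-1}+\xi_{2j})_j$ and $(\xi_{2j}+\xi_{2j+1})_j$, modulo $2$. Then $\heq$ is the mean of their entropy rates, and $2\zeta$ is their mutual information rate. The states $\mu_t$ converge to the Ising state with parameter $\theta$ if and only if each of the two processes, taken separately, is Bernoulli with parameter $\theta$.
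\end{proposition}

\begin{proof}
Eq.~(\ref{transfer}) gives $w'_{j-1}+w'_j=w_{j-1}+w_j$. So one bond process moves rigidly to the left, and by symmetry the other moves rigidly to the right. In particular, $R_n$ is equivalent to $\xi_0$ together with the bonds $\xi_{2j-1}+\xi_{2j}$, $1\le j\le n$. Thus $\alpha_R$, and likewise $\alpha_L$, is the entropy rate of a bond process. The joint entropy rate of the two processes is $2h$. Eq.~(\ref{zeta}) and Proposition \ref{P:subexp} now give the values of $\zeta$ and $\heq$.

The distribution of each bond process is the same in all $\mu_t$, so the stated condition for convergence is necessary. If it holds, then in any limit state each bond has entropy $S[\{\theta,1-\theta\}]=\heq$, which is also the entropy density of that state. Each bond must then be independent of all spins to its left. The limit state is thus a Markov chain with flip probability $\theta$, and for $0<\theta<1$ the only such state is the Ising state.
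\end{proof}

For a Bernoulli initial state, $F_R(n)=F_L(n)=n\heq$ and $E(0)=E(-1)=h$, so Eqs.~(\ref{etaE},~\ref{identity}) reproduce Eq.~(\ref{LO}). For a two-state Markov chain with spins $\pm1$, magnetisation $M$ and second eigenvalue $\lambda$, the covariance of $\xi_0\xi_1$ and $\xi_2\xi_3$ is $M^2(1-M^2)\lambda(1-\lambda)^2$. A mixing chain that is both magnetised and correlated therefore does not converge to an Ising state. It still obeys $\zeta=\heq-h$, because $\heq$ takes all local conservation laws into account.

\subsection{An entropy threshold}

\begin{proposition}\label{P:threshold}
(a) For the rules of Proposition \ref{P:cyclic}, $\heq=\log q$.

(b) For every affine Latin rule on $\Z/q\Z$ with $q$ prime, and every absolutely regular initial state, $\zeta=\min\{h,\heq-h\}$. This includes all Latin rules with $q\le3$.
\end{proposition}

\begin{proof}
(a) Let $\varphi$ be a conserved function, depending on $k$ consecutive pairs of sites, and let $\omega$ be the uniform Bernoulli state. Let $\nu$ be the Markov chain of order $k-1$ on pairs that has the same $k$-block distribution as $(1-\epsilon)\omega+\epsilon\mu$. Its transition probabilities are positive, and $h(\nu)\ge(1-\epsilon)\log q$.

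Modulo $d$, its entropy density is at least $h(\nu)-\log(q/d)$. For small $\epsilon>0$, this is at least $\frac12\log d$ for all divisors $d>1$. For the initial state $\nu$, the minimum in Eq.~(\ref{cyclic}) is then $\log q$. By Proposition \ref{P:second}, $\nu$ converges to $\omega$ under the dynamics. So $\varphi$ has the same mean in $\nu$ as in $\omega$, and consequently the same mean in $\mu$ as in $\omega$. Thus $\omega$ is compatible with $\mu$.

(b) If $b+ac\ne0$, Eq.~(\ref{cyclic}) gives $\zeta=\min\{\log q,2h\}-h$, and (a) applies. If $b+ac=0$, Eq.~(\ref{gen}), with the constant $e$ restored, reads
\[
w'=cw+\frac{w_0'-cw_0}{1-az}+\frac{ez}{(1-z)(1-az)}\;.
\]
The class of $w$ then lies in the linear span of $w$ and two fixed words. The same holds for left rays, so $C\le q^3$. Proposition \ref{P:subexp} gives $\zeta=\heq-h$, and this is at most $h$ by Eq.~(\ref{zeta}).

Finally, for $q\le3$ every permutation of $\Z/q\Z$ is affine, so a Latin rule is affine in each variable separately. The coefficient of each variable is affine in each of the other two and never vanishes, so it is constant. Hence the rule is affine.
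\end{proof}

The branch $\zeta=h$ is not caused by a failure to reach equilibrium. By \cite[Theorems 1 and 2]{FK}, for an invertible linear automaton over $(\Z/q\Z)^D$ whose action on characters has no soliton, the support of every nontrivial character grows to infinite size. Here a soliton is a nontrivial character that returns to a translate of itself. By \cite[Propositions 3 and 4]{HST}, this growth implies that all fully supported Bernoulli and Markov states converge to the uniform state.

These results apply to two steps of the rules in Proposition \ref{P:cyclic}, acting on pairs of sites. A soliton would give, modulo some prime divisor of $q$, a root $\lambda$ of the dispersion relation $\lambda-b/\lambda=a/y+cy$ that is a constant times a rational power of the shift variable $y$. Comparing terms would force $b+ac=0$ modulo that prime.

For example, take $f=l+s+r\pmod 3$ and independent spins with probabilities $0.9$, $0.05$ and $0.05$. The state converges to the uniform one, with an apparent entropy increase $\heq-h\approx0.704$, while $\zeta=h\approx0.394$.

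\section{Discussion}
\label{S:discussion}

Eq.~(\ref{LO}) contains two statements with different ranges of validity. The first is that an apparent entropy increase goes together with a linearly growing excess entropy. This holds for every Latin rule and every stationary initial state with finite excess entropy, and it follows from a monotonicity property that needs no solution of the dynamics. Unbounded sublinear growth is impossible. When $\zeta>0$, the state also cannot return arbitrarily close to the initial one at late times, as it does for the XOR rule discussed in \cite{KT,LO}.

The second statement is that $\zeta$ equals the full entropy increase $\heq-h$. This value is an upper bound for all reversible checkerboard rules, and it is attained by all subexponential Latin rules. It competes with a second bound. After $t$ steps, only about $2t$ initial spins can have influenced both sides of a cut, and they carry an entropy of about $2th$. For the rules of Proposition \ref{P:cyclic} with $q$ prime, and absolutely regular initial states, this second bound takes over exactly when $h<\frac12\log q$.

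For a general nonlinear Latin rule we have not proved that the limit states reach the entropy density $\heq$, and $\zeta$ is only given as the monotone limit in Eqs.~(\ref{increment},~\ref{zeta}). Every finite $n$ in Eq.~(\ref{increment}) does, however, give a lower bound both on $\zeta$ and on the entropy density of all limit states. It remains open whether every Latin rule brings every fully supported Bernoulli state to the maximal entropy density that its conservation laws allow.

\end{document}
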